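# Silent Workers Safeguard Anderson Acceleration in Asynchronous Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration (AA) of gradient descent can cycle or diverge on strongly convex problems, so it is usually run with a safeguard. We ask whether the asynchronous method ADGM-AA of Li and Wu needs one. We show that the workers that stay silent during the memory window regularize the Anderson step. If there are enough workers and none reports twice in a window, then ADGM-AA converges globally with no safeguard, for every step-size up to $1/L$ and every condition number. On strongly convex problems the rate is linear, whereas the known rate with the safeguard is polynomial. For $n$ workers reporting in cyclic order and small step-sizes, we locate the critical memory size $m$ to within one. For $m<n$ the method converges on every smooth strongly convex problem, but as the step-size tends to zero it needs $(3n+m-2)/(3n-1)$ times as many iterations as the unaccelerated method. For $m>n$ it can fail at every step-size.

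## 1 Introduction

We consider a master and $n$ workers that jointly solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where only worker $i$ can evaluate $\nabla f_i$. In an asynchronous method, the master updates as soon as some workers report and reuses stored gradients for the others.

Li & Wu (2026) combine the asynchronous gradient method DAve-G with Anderson acceleration. Their method, ADGM-AA, minimizes a stacked residual with one block per worker. Because centralized AA is not globally convergent, they accept an Anderson step only if its distance from the DAve-G step is below a prescribed summable threshold.

The stacked residual has a feature with no centralized counterpart. If a worker has not reported within the memory window, no choice of the Anderson coefficients can move its stored point. This suggests the question studied here: *do the silent workers already act as a safeguard, and what does that protection cost?*

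### 1.1 Related work

#### 1.1.1 Global convergence of Anderson acceleration

AA (Anderson, 1965; Walker & Ni, 2011) converges globally for affine contractions (Toth & Kelley, 2015). For nonlinear gradient maps it can approach a four-cycle (Mai & Johansson, 2020; see Burdakov et al., 2019, for the secant method).

Quartz et al. (2026) determine when a contraction factor guarantees global convergence. With two stored residuals, the threshold is $(3+2\sqrt5)/11\approx0.68$. With three or more, AA can diverge on objectives whose condition number is arbitrarily close to one.

Guarantees for general problems have relied on modifying the method. The modifications include nonnegative coefficients (Chen & Kelley, 2019) and acceptance tests, often combined with regularization (Zhang et al., 2020; Fu et al., 2020; Bian & Li, 2026). Bounds on the Anderson step in terms of the residual are obtained from explicit regularization by Fu et al. (2020), and from contractivity by Quartz et al. (2026, Lemma 1). Our Lemma 3.1 obtains such a bound from asynchrony.

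#### 1.1.2 Asynchronous distributed optimization

DAve-G is the smooth case of the method of Mishchenko et al. (2018), whose step-size does not depend on the delays. For safeguarded ADGM-AA with thresholds of order $k^{-b}$, $b>1$, Li & Wu (2026) prove an $O(1/k)$ rate for the best iterate. Under strong convexity they prove $\|x_k-x^\star\|^2=O(k^{-b})$. Coleman & Sosonkina (2026) study AA on other asynchronous iterations experimentally, and observe both speed-ups and slow-downs.

Our analysis borrows two ideas. One is to weight iterates by their eventual influence, as in consensus theory (Tsitsiklis et al., 1986; Nedić & Liu, 2017). The other is to use a Moreau envelope as a potential (Davis & Drusvyatskiy, 2019).

### 1.2 Contribution

The main difficulty is that the Anderson correction is an error of fixed relative size, so it is not summable a priori. The usual argument based on the distance to a solution absorbs it only when $n$ exceeds a multiple of the condition number. Our contributions are as follows.

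1) We prove that silent workers bound the distance between the AA step and the DAve-G step (Lemma 3.1).

2) We prove global last-iterate rates without a safeguard, under conditions on the reporting schedule that do not involve the condition number (Theorem 4.1). To our knowledge, no earlier global guarantee for an unmodified Anderson least-squares step covers non-quadratic problems of arbitrary conditioning.

3) For the cyclic schedule with $m<n$ and small step-sizes, we show that ADGM-AA is gradient descent up to a small relative error, and we compute its speed. The speed decreases with $m$ (Theorem 4.2 and Corollary 4.1).

4) We show that convergence can fail when $m>n$, and also when workers report twice within a window, however large $n$ is (Theorems 5.1 and 5.2).

### 1.3 Outline

Section 2 recalls the algorithms, and Section 3 derives the implicit safeguard. Section 4 states the convergence results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in Appendix A.

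### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, and bold letters denote stacked vectors with $n$ blocks in $\mathbb R^d$. We write $X^\star$ for the solution set of (1), $x^\star$ for a solution, and $f^\star$ for the optimal value. For a step-size $\alpha$, let $G_i(x)=x-\alpha\nabla f_i(x)$.

## 2 Preliminaries: DAve-G and ADGM-AA

### 2.1 DAve-G

At step $0$, all workers report their gradients at $x_0$ and receive $x_1=x_0-\alpha\nabla f(x_0)$. We set $S_0=\{1,\dots,n\}$. At step $k\ge1$, the workers in a nonempty set $S_k$ report their gradients at the points they last received. The master then computes $x_{k+1}$ and sends it to these workers.

Let $\hat x_k^i=x_{k-d_k^i}$ be the point of the latest report of worker $i$ up to step $k$. DAve-G takes $x_{k+1}$ to be

$$
x_{k+1}^{\rm DAve}=\frac1n\sum_{i=1}^n G_i(\hat x_k^i).
$$

The schedule is *cyclic* if $S_k=\{i\}$ with $i\equiv k \pmod n$ for all $k\ge1$. It describes equally fast workers whose reports are processed one at a time.

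### 2.2 ADGM-AA

Fix a memory size $m\ge1$ and let $m_k=\min\{m,k\}$. With $\mathbf r_k=(x_{k+1}^{\rm DAve}-\hat x_k^i)_{i=1}^n$, ADGM-AA computes

$$
(\gamma_0,\dots,\gamma_{m_k-1})\in\arg\min_{\sum_t\gamma_t=1}\Big\|\sum_{t=0}^{m_k-1}\gamma_t\mathbf r_{k-t}\Big\|^2,
\qquad
x_{k+1}^{\rm AA}=\sum_{t=0}^{m_k-1}\gamma_t\,x_{k+1-t}^{\rm DAve}. \tag{2}
$$

The safeguard of Li & Wu (2026) sets $x_{k+1}=x_{k+1}^{\rm AA}$ if $\|x_{k+1}^{\rm AA}-x_{k+1}^{\rm DAve}\|\le\eta_k$, and $x_{k+1}=x_{k+1}^{\rm DAve}$ otherwise. The *unsafeguarded* method always takes the AA step. For $m=1$, both versions are DAve-G.

## 3 An implicit safeguard

For coefficients summing to one, define

$$
z^i=\sum_t\gamma_t\hat x_{k-t}^i,\qquad u=\frac1n\sum_i z^i,\qquad h=\frac\alpha n\sum_i\sum_t\gamma_t\nabla f_i(\hat x^i_{k-t}).
$$

The resulting candidate iterate is $u-h$, and the objective in (2) equals

$$
\sum_{i=1}^n\|z^i-u\|^2+n\|h\|^2. \tag{3}
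$$

The *window* of step $k$ consists of the $m_k-1$ steps $k-m_k+2,\dots,k$. A worker is *active* if it reports in the window and *silent* otherwise. Let $q$ be the largest number of active workers at any step. If reports are processed one at a time, then $q\le m-1$.

A silent worker has $z^i=\hat x_k^i$ for all coefficients. The first term of (3) therefore penalizes moving away from its stored point. To quantify this effect we use two assumptions.

**Assumption 3.1** (convexity and smoothness). *Each $f_i$ is convex with $L$-Lipschitz gradient, and $X^\star\neq\emptyset$.*

**Assumption 3.2** (no repeated reports). *A worker whose gradient is not affine reports at most once in each window.*

Assumption 3.2 holds for every schedule if $m=2$ or if (1) is a least-squares problem. It also holds whenever successive reports of each worker are at least $m-1$ steps apart.

**Lemma 3.1.** *Suppose that Assumptions 3.1–3.2 hold, $\alpha\in(0,1/L]$, and $q<n$. Then $x_{k+1}^{\rm AA}$ does not depend on the choice of minimizer in (2), and*

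$$
\|x_{k+1}^{\rm AA}-x_{k+1}^{\rm DAve}\|^2\le\frac{q}{n-q}\cdot\frac{\|\mathbf r_k\|^2}{n}. \tag{4}
$$

*Proof.* See Appendix A.1. □

The lemma requires no bound on the coefficients and no independence of the stored residuals.

## 4 Convergence analysis

### 4.1 General schedules

**Assumption 4.1** (bounded delay). *$D=\sup_{k,i}d_k^i<\infty$.*

In this subsection each $x_{k+1}$ may be either the AA step or the DAve-G step, chosen arbitrarily. The results therefore cover both the unsafeguarded and the safeguarded method. We begin with the consequence of the standard distance argument.

**Proposition 4.1.** *Suppose that Assumptions 3.1, 3.2 and 4.1 hold, $f$ is $\mu$-strongly convex, and $\alpha\in(0,1/L]$. If $n\ge32q/(\alpha\mu)$, then*

$$
\|x_k-x^\star\|^2\le(1+\alpha\mu/4)^{-k/(D+1)}\|x_0-x^\star\|^2 .
$$

*Proof.* See Appendix A.2. □

Our first main result removes the condition number from the hypothesis. It measures the delay in reports per worker:

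$$
\beta=\frac1n\,\sup_{k\ge0}\sum_{j=k}^{k+D}|S_j|\ \ge 1.
$$

If reports are processed one at a time, then $\beta=1+D/n$. The cyclic schedule has $\beta<3$.

**Theorem 4.1.** *Suppose that Assumptions 3.1, 3.2 and 4.1 hold, $\alpha\in(0,1/L]$, and*

$$
n\ge10^6\beta^2q. \tag{5}
$$

*(a) If $f$ is $\mu$-strongly convex, then for all $k\ge1$,*

$$
f(x_k)-f^\star\le\frac{\|x_0-x^\star\|^2}{\alpha}\exp\left(-\frac{k/(D+1)}{1/(\alpha\mu)+10^5\beta^2}\right).
$$

*(b) If $R=\sup\{\operatorname{dist}(x,X^\star):f(x)\le f(x_0)\}$ is finite, then for all $k\ge1$,*

$$
f(x_k)-f^\star\le\frac{10^6\beta^2R^2}{\alpha k/(D+1)}.
$$

*Proof.* See Appendix A.3. □

The numerical constants are crude, and the content of (5) is its order. When reports arrive one at a time and $D=O(n)$, the memory may be proportional to $n$, whatever the dimension, conditioning, or heterogeneity of the data.

As $\alpha\mu\to0$, the exponent in (a) is asymptotic to that of the DAve-G bound $(1+\alpha\mu)^{-k/(D+1)}$. Under our hypotheses, part (a) thus replaces the polynomial rate of Li & Wu (2026, Corollary 4.1) by a linear one. The quantity $R$ in (b) is finite whenever $X^\star$ is bounded.

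### 4.2 The cyclic schedule

For the cyclic schedule and small step-sizes, two silent workers suffice, and convexity is not needed.

**Theorem 4.2.** *Let $1\le m<n$. There are constants $c_n,C_n>0$ and numbers $\Delta_k\in[0,1]$, depending only on $n$ and $m$, with the following property. Suppose that each $f_i$ has $L$-Lipschitz gradient and $0<\alpha L\le c_n$. Then, from every $x_0$, unsafeguarded ADGM-AA on the cyclic schedule satisfies*

$$
\|x_{k+1}-x_k+\alpha\Delta_k\nabla f(x_k)\|\le C_n\alpha^2L\,\|\nabla f(x_k)\|\qquad\text{for all }k\ge1. \tag{6}
$$

*Moreover, $\Delta_k\to 2/(3n+m-2)$ geometrically.*

*Proof.* See Appendix A.4. □

**Corollary 4.1.** *In the setting of Theorem 4.2, with $c_n$ small enough, the following hold.*

*(a) If $f$ is bounded below, then $\sum_k\|\nabla f(x_k)\|^2<\infty$. If $f$ is strongly convex, then $x_k\to x^\star$ linearly.*

*(b) Let $f$ be strongly convex and $0<\epsilon<f(x_0)-f^\star$. Let $N_m(\alpha)$ be the first $k$ with $f(x_k)-f^\star\le\epsilon$. Then*

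$$
\lim_{\alpha\to0}\frac{N_m(\alpha)}{N_1(\alpha)}=\frac{3n+m-2}{3n-1}.
$$

*Proof.* See Appendix A.5. □

In this regime AA slows DAve-G down on every strongly convex instance, and more memory makes it slower. The reason is visible in (3). To leading order, the least-squares step reduces the disagreement by moving the newest points back to the mean of the silent workers, whose points are the oldest.

This does not conflict with the speed-ups reported by Li & Wu (2026), whose runs use tuned step-sizes and allow several reports per step.

## 5 Counterexamples

### 5.1 Memory larger than the number of workers

For $m=n+1$, the cyclic schedule eventually has no silent worker. We then embed the secant cycle of Burdakov et al. (2019) and Mai & Johansson (2020) in the asynchronous iteration.

**Theorem 5.1.** *Let $n\ge2$ and $m\ge n+1$. There are strongly convex functions $f_i:\mathbb R\to\mathbb R$ with $L$-Lipschitz gradients and $x^\star=0$ such that, for all $\alpha\in(0,1/L]$ and $x_0\in[1/3,1/2]$, unsafeguarded ADGM-AA on the cyclic schedule satisfies $|x_k|\ge1/8$ for all $k\ge n+2$.*

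*For $m=n+1$, the minimizer in (2) is unique at every step. For $m>n+1$, the statement concerns the minimizer that uses only the latest $n+1$ residuals.*

*Proof.* See Appendix A.6. □

### 5.2 Repeated reports

The next result shows that Assumption 3.2 cannot be removed from Theorem 4.1. A worker with three points in memory can cancel the aggregated gradient without creating any disagreement.

**Theorem 5.2.** *Let $n\ge3$, $m=3$, $L>0$, and $\alpha\in(0,1/L]$. There are strongly convex functions $f_i:\mathbb R\to\mathbb R$ with $L$-Lipschitz gradients, and a schedule with $q=2$ and $\beta\le5$, such that unsafeguarded ADGM-AA started at $x_0=0$ has $f'(x_k)\ge1/4$ for all $k$. This holds for every choice of minimizers in (2).*

*Proof.* See Appendix A.7. □

## 6 Conclusion

Silent workers make ADGM-AA globally convergent on problem classes where centralized AA can fail. On the cyclic schedule with small step-sizes, the same mechanism turns the acceleration into a slow-down, and the protection ends once the window covers all workers.

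We have not settled the borderline case $m=n$. We also do not know whether the factor $\beta^2$ in (5) is necessary.

## A Proofs

### A.1 Proof of Lemma 3.1

Let $\mathbf r^*=\sum_t\gamma_t\mathbf r_{k-t}$ for a minimizer in (2). It is the unique point of least norm in an affine set containing $\mathbf r_k$, so $\|\mathbf r^*-\mathbf r_k\|\le\|\mathbf r_k\|$. For a silent worker $i$, its $i$th block is $x_{k+1}^{\rm AA}-\hat x_k^i$. Hence $x_{k+1}^{\rm AA}$ is unique.

Let $A$ be the set of active workers and $a=|A|\le q$. The case $a=0$ is trivial. Put

$$
e=x_{k+1}^{\rm AA}-x_{k+1}^{\rm DAve},\qquad \zeta^i=z^i-\hat x_k^i,\qquad \chi^i=\sum_t\gamma_tG_i(\hat x^i_{k-t})-G_i(\hat x_k^i).
$$

Then $ne=\sum_{i\in A}\chi^i$, and the $i$th block of $\mathbf r^*-\mathbf r_k$ is $e-\zeta^i$.

We claim that $\|\chi^i\|\le\|\zeta^i\|$. Each $G_i$ is nonexpansive, which proves the claim if $G_i$ is affine. Otherwise, Assumption 3.2 leaves only two points $\hat x_k^i$ and $y$ in the sums. For some scalar $c$ we then have $\zeta^i=c(y-\hat x_k^i)$ and $\chi^i=c(G_i(y)-G_i(\hat x_k^i))$, and the claim follows again.

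Therefore $(n-a)\|e\|\le\sum_{i\in A}\|\zeta^i-e\|$. Since $\zeta^i=0$ for silent workers, the Cauchy–Schwarz inequality gives

$$
\|\mathbf r_k\|^2\ge(n-a)\|e\|^2+\sum_{i\in A}\|\zeta^i-e\|^2\ge\Big(n-a+\frac{(n-a)^2}{a}\Big)\|e\|^2=\frac{n(n-a)}a\|e\|^2 .
$$

This implies (4).

### A.2 Proof of Proposition 4.1

We first introduce notation that is also used in Appendix A.3. Let $B=D+1$. For $k\ge1$, let $s_i(k)=k-1-d_{k-1}^i\in[k-B,k-1]$ be the index of the point stored for worker $i$ when $x_k$ is computed. Define

$$
\rho_k^2=\frac1n\sum_i\|x_k-x_{s_i(k)}\|^2,\qquad g_k=\frac1n\sum_i\nabla f_i(x_{s_i(k)}),\qquad e_k=x_k-x_k^{\rm DAve},
$$

and set $\rho_0=0$.

Lemma 3.1 gives $\|e_k\|\le\sqrt{q/(n-q)}\,(\rho_k+\|e_k\|)$. The hypotheses of both Proposition 4.1 and Theorem 4.1 imply $n\ge26q$, so

$$
\|e_k\|^2\le\frac{2q}{n}\rho_k^2. \tag{7}
$$

Expanding squares shows that, for every $z$,

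$$
\|x_k-z\|^2-\frac1n\sum_i\|x_{s_i(k)}-z\|^2=-\rho_k^2-2\langle\alpha g_k-e_k,\,x_k-z\rangle. \tag{8}
$$

Cocoercivity and Young's inequality give $\langle\nabla f_i(y)-\nabla f_i(z),x-z\rangle\ge-\frac L4\|x-y\|^2$ for all $x,y,z$. Thus

$$
\langle g_k,x_k-z\rangle\ge\langle\nabla f(z),x_k-z\rangle-\frac L4\rho_k^2. \tag{9}
$$

Now take $z=x^\star$. Convexity and smoothness also give $\langle g_k,x_k-x^\star\rangle\ge f(x_k)-f^\star-\frac L2\rho_k^2$. Averaging this with (9) and using strong convexity yields

$$
\langle g_k,x_k-x^\star\rangle\ge\frac\mu4\|x_k-x^\star\|^2-\frac{3L}8\rho_k^2 .
$$

By (7), $2\langle e_k,x_k-x^\star\rangle\le\frac14\rho_k^2+\frac{8q}n\|x_k-x^\star\|^2$. Substituting both bounds into (8) gives

$$
(1+\alpha\mu/4)\|x_k-x^\star\|^2\le\max_i\|x_{s_i(k)}-x^\star\|^2 .
$$

The proposition follows by induction on $k$.

### A.3 Proof of Theorem 4.1

The proof has five steps. Steps 1–3 control distances between nearby iterates by the quantities $\rho_k$. Step 4 constructs a potential, and Step 5 derives the rates.

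Fix a run of the algorithm. Define an auxiliary random walk on the indices by $X_{j+1}=s_{I_j}(X_j)$, where the $I_j$ are independent uniform workers and $s_i(0)=0$. The walk decreases strictly until it reaches $0$. We write $\mathbb P_k$ and $\mathbb E_k$ when it starts at $k$.

**Step 1.** *From any start, the expected number of visits to an interval of at most $B$ positive integers is at most $4\beta$.*

Let $c_l$ be the number of workers that receive $x_l$, so $c_0=n$ and $c_l=|S_{l-1}|$ for $l\ge1$. Give a jump from $k$ to $l$ the cost $\min\{n,c_l+\dots+c_{k-1}\}$. If $l$ is the $r$th largest of $s_1(k),\dots,s_n(k)$, this cost is at least $r$. Each jump from a positive index therefore has conditional expected cost at least $n/2$.

Among the jumps that start in the interval, all but the last also end in it. Their total cost, including the last jump, is at most $\beta n+n$. Hence the expected number of visits is at most $2(\beta+1)\le4\beta$.

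**Step 2.** Let $J=\lceil8\beta\rceil$ and

$$
E_k=\sum_{j=0}^J\mathbb E_k\big[\rho_{X_j}^2\,\mathbf 1\{X_j>k-2B\}\big].
$$

We prove that

$$
\|x_k-x_l\|^2\le72J\,(E_k+\rho_l^2)\qquad\text{for }0\le l<k\le l+B. \tag{10}
$$

Start the walk at $k$. Let $N$ be the first time with $X_N\le l$, and let $I=I_{N-1}$. Then $X_N>k-2B$. By Step 1 and Markov's inequality, $\mathbb P_k(N\le J)\ge1/2$. A union bound gives

$$
\mathbb P_k(N\le J,\ I=i)\le J/n\qquad\text{for every worker }i. \tag{11}
$$

Applying the Cauchy–Schwarz inequality along the path gives

$$
\mathbb E_k\big[\|x_k-x_{X_N}\|^2\,\mathbf 1\{N\le J\}\big]\le J\sum_{j<J}\mathbb E_k\big[\rho_{X_j}^2\mathbf 1\{j<N\}\big]\le JE_k. \tag{12}
$$

If $l=0$, then $X_N=0$, and (12) proves (10).

Suppose that $l\ge1$. Let $\ell_i\in[1,l]$ be the largest index up to $l$ whose iterate was sent to worker $i$. The only indices in $[s_i(l),l]$ sent to $i$ are $s_i(l)$ and $\ell_i$. Since $s_i(\cdot)$ is nondecreasing, $X_N\in\{s_I(l),\ell_I\}$.

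Rank the workers from $1$ to $n$ in increasing order of $\ell_i$, breaking ties arbitrarily. If $\ell_{i'}\le\ell_i$, then worker $i'$ does not report at steps $\ell_i,\dots,l-1$, so $s_{i'}(\ell_i)=s_{i'}(l)$. If $i$ has rank $r$, at least $r$ workers therefore contribute the same stored point to $x_{\ell_i}$ and to $x_l$. Comparing through these points gives

$$
\|x_{\ell_i}-x_l\|^2\le\frac{2n}{r}\,(\rho_{\ell_i}^2+\rho_l^2).
$$

Let $\mathcal E$ be the event that $N\le J$ and $I$ has rank at least $n/(4J)$. By (11), $\mathbb P_k(\mathcal E)\ge1/4$. On $\mathcal E$,

$$
\|x_k-x_l\|^2\le2\|x_k-x_{X_N}\|^2+2\|x_{s_I(l)}-x_l\|^2+16J(\rho_{X_N}^2+\rho_l^2).
$$

Take expectations over $\mathcal E$, using (12) for the first term and (11) for the second. This gives $\frac14\|x_k-x_l\|^2\le18J(E_k+\rho_l^2)$, which is (10).

**Step 3.** Fix $K\ge1$ and start the walk at $K$. For $0\le k\le K$, let $Z_k$ be its first position that is at most $k$. For $1\le k\le K$, let $\pi_k$ be the probability that it visits $k$, and put

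$$
W_k=\mathbb E_K\|x_k-x_{Z_{k-1}}\|^2 .
$$

Call positive weights $w_k$ *admissible* if $w_k\le2w_l$ whenever $1\le l\le k\le K$ and $k-l<2B$. We claim that, for admissible weights and every $K'\le K$,

$$
\sum_{k=1}^{K'}w_k\pi_kW_k\le2\cdot10^4\beta^2\sum_{k=1}^{K'}w_k\pi_k\rho_k^2. \tag{13}
$$

We have $Z_{k-1}\ge k-B$, and $\mathbb P_K(Z_{k-1}=l)\le\pi_l$ for $l\ge1$. Hence (10) gives

$$
W_k\le72J\Big(E_k+\sum_{l=\max\{1,k-B\}}^{k-1}\pi_l\rho_l^2\Big).
$$

Multiply by $w_k\pi_k$ and sum over $k$. For each $j$ and each $l\ge1$, the Markov property gives $\sum_k\pi_k\mathbb P_k(X_j=l)\le\pi_l$. Step 1 gives $\sum_{l<k\le l+B}\pi_k\le4\beta$.

The coefficient of $w_l\pi_l\rho_l^2$ is therefore at most $144J(J+1+4\beta)\le144\cdot9\cdot14\,\beta^2$. This proves (13).

**Step 4.** Set $\theta=10^{-5}\beta^{-2}$ and $\lambda=\alpha/\theta$. Define

$$
\Phi_k=\min_z\Big\{f(z)-f^\star+\frac1{2\lambda}\mathbb E_K\|x_{Z_k}-z\|^2\Big\}.
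$$

Let $z_k$ be the minimizer and $Q_k=\mathbb E_K\|x_{Z_k}-z_k\|^2$. Optimality gives

$$
\lambda\nabla f(z_k)=\mathbb E_K[x_{Z_k}-z_k],\qquad\text{so}\qquad\lambda^2\|\nabla f(z_k)\|^2\le Q_k. \tag{14}
$$

Take $z=z_{k-1}$ in the definition of $\Phi_k$. The variables $Z_k$ and $Z_{k-1}$ differ only when the walk visits $k$. Thus $2\lambda(\Phi_k-\Phi_{k-1})$ is at most $\pi_k$ times the left-hand side of (8). By (14),

$$
-2\alpha\langle\nabla f(z),x_k-z\rangle=\theta\big(W_k-Q_{k-1}-\|x_k-z\|^2\big).
$$

By (5) and (7), $\|e_k\|^2\le\theta\rho_k^2/4$, so $2\langle e_k,x_k-z\rangle\le\theta\|x_k-z\|^2+\rho_k^2/4$. Combining these facts with (8), (9), and $\alpha L\le1$ yields

$$
2\lambda(\Phi_k-\Phi_{k-1})\le\pi_k\Big(\theta W_k-\frac14\rho_k^2-\theta Q_{k-1}\Big).
$$

By (13), for admissible weights and every $K'\le K$,

$$
\sum_{k=1}^{K'}w_k\Big(\Phi_k-\Phi_{k-1}+\pi_k\frac{\theta Q_{k-1}}{2\lambda}\Big)\le0. \tag{15}
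$$

**Step 5.** Since $Z_0=0$ and $Z_K=K$, smoothness and (14) give

$$
\Phi_0\le\frac{\operatorname{dist}(x_0,X^\star)^2}{2\lambda},\qquad f(x_K)-f^\star\le(2+\lambda L)\Phi_K\le\frac2\theta\Phi_K. \tag{16}
$$

Let $\tau_k=4/\theta+\pi_1+\dots+\pi_k$. The walk needs at least $K/B$ jumps to reach $0$, so $\tau_K-\tau_0\ge K/B$. By Step 1, $\tau_k-\tau_l\le8\beta$ whenever $0\le k-l<2B$.

For (a), strong convexity and (14) give $f(z_k)-f^\star\le Q_k/(2\mu\lambda^2)$. Hence

$$
\frac{\theta Q_k}{2\lambda}\ge\omega\Phi_k,\qquad\text{where }\ \omega=\Big(\frac1{\alpha\mu}+\frac1\theta\Big)^{-1}\le\theta .
$$

The weights $w_k=e^{\omega\tau_k}$ are admissible and satisfy $w_k(1-\omega\pi_k)\le w_{k-1}$. So (15) telescopes to $\Phi_K\le e^{-\omega K/B}\Phi_0$. Together with (16), this proves (a).

For (b), applying (15) with $w_k=1$ gives $f(z_k)-f^\star\le\Phi_k\le\Phi_0\le f(x_0)-f^\star$. Thus $\operatorname{dist}(z_k,X^\star)\le R$. Convexity and (14) then give $\Phi_k\le R\sqrt{Q_k}/\lambda+Q_k/(2\lambda)$. Since $2/\tau_k\le\theta/2$, Young's inequality yields

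$$
\frac{2}{\tau_k}\Phi_{k-1}\le\frac{\theta Q_{k-1}}{2\lambda}+\frac{4R^2}{\alpha\tau_k^2}.
$$

The weights $w_k=\tau_k^2$ are admissible and satisfy $\tau_k^2-2\pi_k\tau_k\le\tau_{k-1}^2$. So (15) gives

$$
\tau_K^2\Phi_K\le\tau_0^2\Phi_0+\frac{4R^2}{\alpha}(\tau_K-\tau_0)\le\frac{4R^2}\alpha\tau_K .
$$

By (16), $f(x_K)-f^\star\le8R^2B/(\theta\alpha K)$, which proves (b).

### A.4 Proof of Theorem 4.2

We show that recent iterates stay close to a line, in an order fixed by the schedule. If $\nabla f(x_0)=0$, all iterates equal $x_0$, so assume otherwise. Put $\varepsilon=\alpha L$. The constants in $O(\cdot)$ depend only on $n$.

Write $y_k=x_{k+1}$ for $k\ge0$. Extend this by $y_k=x_1$ for $-n<k<0$ and $y_k=x_0$ for $k\le-n$. The points stored at step $k\ge1$ are then $y_{k-j}$ for $n\le j<2n$. We label the workers at that step by the lag $j$.

The silent lags form the set $P_k=\{n+m_k-1,\dots,2n-1\}$, which contains $2n-2$ and $2n-1$. For an active lag $j$,

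$$
z^j=(1-t_j)y_{k-j}+t_jy_{k-j-n},\qquad t_j=\sum_{t>j-n}\gamma_t. \tag{17}
$$

The $t_j$ are independent free parameters in (3).

**Step 1: averaging recursions.** Call a recursion *averaging* if each term is a convex combination of the preceding $3n$ terms, with weight at least $1/n$ on each of the lags $2n-2$ and $2n-1$. The *oscillation* is the diameter of the latest $3n$ terms.

Every integer at least $(2n-3)(2n-2)$ is a nonnegative integer combination of these two lags. After $4n^2$ steps, each of the latest $3n$ terms therefore has weight at least $n^{-4n^2}$ on the last initial term. So the oscillation contracts by a fixed factor. We fix $T=T(n)$ such that $T$ averaging steps divide the oscillation by at least $4$.

**Step 2: the reference positions.** Define $\sigma_k=0$ for $k\le-n$, $\sigma_k=1$ for $-n<k\le0$, and

$$
\sigma_k=1+\frac1{|P_k|}\sum_{j\in P_k}\sigma_{k-j}\qquad(k\ge1). \tag{18}
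$$

Let $\Delta_k=\sigma_k-\sigma_{k-1}$. Direct computation gives

$$
\sigma_k=1+\frac{k-m_k+1}{n-m_k+1}\qquad(1\le k\le n).
$$

For $k>m$, the $\Delta_k$ obey an averaging recursion. Hence $\Delta_k\in[0,1]$ for all $k$, and $\Delta_k$ converges geometrically. By (18), its limit is the reciprocal of the mean silent lag, namely $2/(3n+m-2)$.

We also need

$$
\sigma_l-\sigma_{l-n}\ge1/n\qquad(l>-n). \tag{19}
$$

For $l\le n$, this follows from the explicit values. For $n<l<n+m$, the difference is at least $\sigma_n-\sigma_m\ge1/2$. For $l\ge n+m$, it is an average of earlier differences with indices greater than $-n$.

**Step 3: one update.** Fix $k_0\ge0$ with $v=-\alpha\nabla f(y_{k_0})\ne0$, and measure lengths in units of $\|v\|$. Define the deviations

$$
b_l=y_l-y_{k_0}-(\sigma_l-\sigma_{k_0})v .
$$

Let $k_0<k\le k_0+T$, and suppose that $\|b_l\|\le\sqrt\varepsilon$ for $k_0-3n<l<k$. All points used at step $k$ are then within $O(1)$ of $y_{k_0}$. So the affine function $h(t)$ in (3) satisfies $h(0)=-v+O(\varepsilon)$ and $\partial h/\partial t_j=O(\varepsilon)$.

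Consider first the quadratic (3) with all $b_l=0$ and $h=-v$. By (19) and the presence of a silent worker, its Hessian in $t$ is bounded below by a positive constant depending only on $n$. Its minimizer $t^0$ moves every active point to the mean of the silent points. Since $\sigma$ is nondecreasing and every silent lag lies between $j$ and $j+n$, we have $t_j^0\in[0,1]$.

The coefficients of the true quadratic differ from these by $O(\sqrt\varepsilon)$. For small $\varepsilon$, it therefore has a unique minimizer $t=t^0+O(\sqrt\varepsilon)$, and $y_k=u+v+O(\varepsilon)$.

Use $\parallel$ and $\perp$ for the components along and orthogonal to $v$. For each active $j$, stationarity in $t_j$ gives

$$
\langle z^j-u,\ y_{k-j}-y_{k-j-n}\rangle=O(\varepsilon).
$$

Both vectors have orthogonal component $O(\sqrt\varepsilon)$. By (19), the parallel component of the second has length at least $1/(2n)$. Thus $(z^j-u)^\parallel=O(\varepsilon)$. Since the vectors $z^j-u$ sum to zero over all workers, (18) gives

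$$
b_k^\parallel=\frac1{|P_k|}\sum_{j\in P_k}b_{k-j}^\parallel+O(\varepsilon). \tag{20}
$$

Averaging (17) and using $t-t^0=O(\sqrt\varepsilon)$ gives

$$
b_k^\perp=\frac1n\sum_{j\in P_k}b_{k-j}^\perp+\frac1n\sum_{j\text{ active}}\big((1-t_j^0)b_{k-j}^\perp+t_j^0b_{k-j-n}^\perp\big)+O(\varepsilon). \tag{21}
$$

Both are averaging recursions, with remainders at most $C_1\varepsilon$ for some $C_1=C_1(n)$.

**Step 4: induction over blocks.** We show that, for a suitable $M=M(n)\ge2$, the oscillation of $b$ at $k_0$ is at most $M\varepsilon$ whenever $k_0\in\{0,T,2T,\dots\}$. Here $b$ and the unit of length are redefined at each $k_0$.

At $k_0=0$, the only possible nonzero deviation is $\alpha\nabla f(x_0)-\alpha\nabla f(x_1)$. For $\varepsilon\le1/2$ we have $v\ne0$, and this deviation has length at most $2\varepsilon$.

Assume the claim at $k_0$. Since $b_{k_0}=0$, induction in (20)–(21) gives $\|b_k\|\le2(M+C_1T)\varepsilon$ throughout the block. This is at most $\sqrt\varepsilon$ for small $\varepsilon$, so Step 3 remains applicable. By Step 1, applied to each component, the oscillation at $k_0+T$ is at most $(M/2+4C_1T)\varepsilon$.

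The next reference vector is $v'=-\alpha\nabla f(y_{k_0+T})=v+O(\varepsilon)$, and $\|v'\|\ge3/4$ for small $\varepsilon$. After replacing $v$ by $v'$ and changing units, the oscillation is at most $\frac43(M/2+C_2)\varepsilon$, where $C_2=C_2(n)$ does not depend on $M$. Choosing $M=\max\{2,4C_2\}$, and then $c_n$ small enough, closes the induction.

Consequently, in every block, $y_k-y_{k-1}=\Delta_kv+O(\varepsilon)\|v\|$ and $v=-\alpha\nabla f(y_{k-1})+O(\varepsilon)\|v\|$. This is (6).

### A.5 Proof of Corollary 4.1

Since $2/(3n+m-2)>1/(2n)$, we have $\Delta_k\ge1/(2n)$ for all large $k$. For small $c_n$, smoothness and (6) then give

$$
f(x_{k+1})\le f(x_k)-\frac{\alpha}{4n}\|\nabla f(x_k)\|^2 .
$$

This proves (a).

For (b), let $\phi$ solve $\dot\phi=-\nabla f(\phi)$ with $\phi(0)=x_0$. The function $f(\phi(t))$ decreases strictly and equals $f^\star+\epsilon$ at a unique time $t_\epsilon\in(0,\infty)$.

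By (6), the iterates form an Euler scheme with steps $\alpha\Delta_k$ and local errors $O(\alpha^2)$. The discrete Grönwall inequality gives $x_{k+1}=\phi(\alpha\sigma_k)+O(\alpha)$, uniformly while $\alpha k$ is bounded. Since $\sigma_k/k\to2/(3n+m-2)$, we obtain $\alpha N_m(\alpha)\to t_\epsilon(3n+m-2)/2$. Dividing by the same limit for $m=1$ proves (b).

### A.6 Proof of Theorem 5.1

Let $f_i'(x)=x$ for $i\ge2$, and let

$$
f_1'(x)=x+n\max\{-1,\min\{1,8x\}\}.
$$

Take $L=8n+1$, so that $\alpha\le1/17$. For $|x|\ge1/8$ we have $f'(x)=x+\operatorname{sign}x$.

**The first round.** We have $x_1+1=(1-\alpha)(x_0+1)$ and $(1-\alpha)^2(x_0+1)<x_2+1<x_1+1$. Thus $1/8<x_2<x_1<x_0\le1/2$.

At step $k\in[2,n]$, the active workers are $2,\dots,k$. With $p=n-k+1$, minimizing (3) gives

$$
x_{k+1}+1=(1-\alpha)\,\frac{(x_1+1)+(p-1)(x_0+1)}{p+(n-p)\alpha^2}.
$$

Hence $-1<x_{k+1}<x_1$.

**Later rounds.** For $k\ge n+1$, the latest $n+1$ residuals involve the last two points of each worker. Suppose that these two points differ for every worker. As in (17), the $z^i$ then range independently over $\mathbb R$, and $h$ is $\alpha$ times the average of the secant interpolants of $f_i'$ at $z^i$.

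So (3) vanishes for exactly one choice of coefficients. In this choice, all $z^i$ equal the root of the secant of $f'$ through the last two points of worker $1$. That root is the next iterate. Since the residual is zero, this choice is also a minimizer for larger $m$.

Let $w_0=x_1$ and $w_1=x_2$, and let $w_{r+1}$ be the secant root determined by $w_{r-1}$ and $w_r$. Put $\psi(w)=(1-w)/(3+w)$, which maps $[1/8,1/2]$ into itself. Direct computation gives

$$
w_2=-1,\quad w_3=-\psi(w_1),\quad w_4=1,\quad w_5=\psi(\psi(w_1)),\quad w_6=-1,\quad\dots
$$

By induction, every step $rn+1,\dots,(r+1)n$ with $r\ge1$ outputs $w_{r+1}$. Indeed, worker $1$ reports at $w_0,w_1,w_2,\dots$, and worker $i\ge2$ reports at $x_0,x_1,x_{i+1},w_2,w_3,\dots$. Consecutive points in these lists differ, as required. All $|w_r|$ are at least $1/8$, which proves the theorem.

### A.7 Proof of Theorem 5.2

Let $\varphi(x)=\log\frac{1+e^x}{2}$, which is strictly convex with $\varphi(0)=0$ and $0<\varphi'<1$. Define

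$$
f_i'(x)=1+\frac{iL}{3n}x+\delta\varphi(x),\qquad a_i=\frac{\alpha iL}{3n}\in(0,1/3],
$$

where $\delta\in(0,L/24]$ will be small. Then $x_1=-\alpha$.

Workers take turns, reporting several times in a row. First, worker $1$ reports four times, and workers $2,\dots,n$ report three times each. Afterwards the turns continue in cyclic order with four reports each. This gives $q=2$, $D\le4n$, and $\beta\le5$. Two kinds of steps occur.

**Secant steps.** Suppose that each worker in a set $F$, with $|F|\in\{1,2\}$, has two distinct points of $[-2\alpha,0]$ in memory. Suppose also that all other workers have only the point $0$. Put $p=n-|F|$, $\Sigma_1=\sum_{i\in F}a_i$, and $\Sigma_2=\sum_{i\in F}a_i^2$.

For $\delta=0$, stationarity in (3) reads $z^i=u-a_ih$ for $i\in F$. Solving these equations gives the output $-\alpha\kappa_F$, where

$$
\kappa_F=\frac{n(p+\Sigma_1)}{np+p\Sigma_2+\Sigma_1^2}\in(1,5/3],\qquad \kappa_{\{i\}}=\frac{n-1+a_i}{n-1+a_i^2}.
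$$

The numbers $\kappa_{\{i\}}$ increase strictly with $i$, and $\kappa_{\{1\}}<1+(1-a_1)/n$.

For $\delta>0$, the slopes and intercepts of the secants change by $O(\delta)$, uniformly over the points in $[-2\alpha,0]$. The same is true of the output. We write $\approx$ for equality up to this error. We fix $\delta$ so small that outputs with different limiting values are distinct and lie in $(-2\alpha,0)$.

**Reset steps.** Suppose that worker $i$ has three distinct points in memory and all other workers have only the point $0$. Since $f_i'$ is strictly convex, the three pairs $(x,f_i'(x))$ affinely span $\mathbb R^2$. Some coefficients therefore combine them into $(0,-(n-1))$, and (3) vanishes. A silent block of the residual then shows that every minimizer outputs $0$.

**The orbit.** We verify that each turn ends with all stored points equal to $0$, and with the reporting worker receiving $0$.

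- In the first turn, worker $1$ reports at $x_1=-\alpha$, then at $x_2\approx-\alpha(1+(1-a_1)/n)$, and then at $x_3\approx-\alpha\kappa_{\{1\}}$. These points are distinct, so the third step is a reset. The fourth step has memory $x_2,x_3,0$ and is also a reset.

- In its first turn, worker $i\ge2$ reports at $x_1$ and receives $y\approx-\alpha\kappa_{\{i-1,i\}}$. The next two steps have memories $0,x_1,y$ and $x_1,y,0$, so both are resets.

- In a later turn, let $i'$ be the worker preceding $i$. Worker $i$ reports at $0$ and receives $y\approx-\alpha\kappa_{\{i'\}}$. It reports at $y$ and receives $y'\approx-\alpha\kappa_{\{i\}}$, which differs from $y$. The last two steps have memories $0,y,y'$ and $y,y',0$, so both are resets.

By induction, all iterates lie in $[-2\alpha,0]$. On this interval, $f'\ge1-2\alpha(L/3+\delta)\ge1/4$, which completes the proof.
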